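# THE COST OF TIME WARPING FOR TREATMENT POLICIES BASED ON GAUSSIAN FUNCTIONAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A treatment policy that reads a patient's profile at one time point can fail when the profile is recorded on a warped time scale. This article finds the loss in mean outcome that no policy can avoid. The profile is a centered Gaussian process with known law, and the treatment effect is a point impact. The warp fixes the time origin and moves other times by at most $\delta$, the measurement error is at most $\varepsilon$, and both may depend on the profile. For stationary profiles with Hölder paths and a spectral density, and $\varepsilon=0$, there is a dichotomy. If the paths are not continuously differentiable, a single path reveals any warp exactly and the minimax regret is zero. Otherwise the minimax regret is of order $\delta^2$. For fractional Brownian motion with any Hurst index $H\in(0,1)$, the minimax regret is of order $\varepsilon^2+\min\{\delta^{2H},\varepsilon^{2H/(2H+1)}\}$, while policies using a fixed number of linear features, including area impact policies, cannot improve on order $\varepsilon^2+\delta^{2H}$.

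*Key words and phrases:* Curve registration, functional data analysis, minimax regret, point impact, truncated variation.

## 1. Introduction

Chromatographs and other biosignatures are seldom recorded on exactly the same time scale in different patients. This matters when treatment is chosen by comparing one coordinate of the profile with a threshold. McKeague and Qian (2014) developed estimation and inference for such policies. They cautioned that small registration errors can spoil them, particularly for rough or noisy profiles, and proposed averaging the profile over a window by means of an area impact model. It is natural to ask how much of the lost value averaging restores, and how much could be restored by any policy at all.

In this paper we answer these questions for Gaussian profiles with known law. Roughness turns out to be what makes a full repair possible. Suppose the profile has stationary increments and Hölder paths that are not continuously differentiable. Then the order in which it takes its values determines the times at which it takes them, so without measurement error warping costs nothing. For continuously differentiable stationary profiles with a spectral density, a loss is unavoidable. For fractional Brownian motion we also allow bounded measurement error and find the exact order of the minimax regret, for every Hurst index. In that model, averaging over a window improves the worst-case regret by at most a constant factor.

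Point impact models for rough predictors were studied by McKeague and Sen (2010) and Kneip, Poß and Sarda (2016), with correctly registered curves. Work on treatment policies with mismeasured covariates (Spicker and Wallace (2020); Liu and Ghassami (2026)) concerns errors in the covariate values. In the registration literature, surveyed by Marron et al. (2015), the nearest idea is due to Chakraborty and Panaretos (2021). They use accumulated total variation as a clock for smooth curves of rank one, and show that identifiability can fail at rank two when the law of the curves is unknown. Smooth nonrandom deformations of rough Gaussian processes can be estimated by quadratic variations (Perrin (1999); Anderes and Chatterjee (2009)). Our warps have no smoothness and may depend on the path, so those methods do not apply.

The closest results on arbitrary warps come from probability. Chacon et al. (1981) showed that Brownian motion has an intrinsic arc length equal to elapsed time. Das et al. (2023) obtained the corresponding law of large numbers for level crossings of fractional Brownian motion; see also Picard (2008). These give exact recovery for those particular processes. Our recovery theorem needs no self-similarity, mixing or regular variation, and it reaches the exact boundary of continuous differentiability. We know of no earlier minimax rate for recovering an arbitrary warp from one contaminated path.

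Section 2 sets up the problem and constructs a policy that registers each profile by itself. Section 3 contains the main results, Section 4 gives examples, and Section 5 discusses limitations. The assumptions are listed, and the results proved, in the Appendix.

## 2. Treatment Policies Based on Misregistered Profiles

Let $A=\pm1$ be a randomized treatment and $Y$ an outcome for which large values are preferred. The true profile $X=\{X(t),t\in\mathbb R\}$ is a centered Gaussian process with stationary increments. What is recorded is
$$\tilde X(t)=X(\gamma(t))+e(t),\qquad 0\le t\le1. \tag{2.1}$$
Here $\gamma$ is a *warp*, meaning a continuous, strictly increasing function with $\gamma(0)=0$, and $e$ is continuous. A *$(\delta,\varepsilon)$-distortion* is a random pair $(\gamma,e)$, depending on $X$ in any way, such that $|\gamma(t)-t|\le\delta$ and $|e(t)|\le\varepsilon$ for all $t$.

The distortion affects only the record. Thus $A$ is independent of $(X,\gamma,e)$, and $E(Y|X,\gamma,e,A)=m(X)+T(X)A$. The treatment effect is a point impact,
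$$T(X)=\alpha+\beta X(\tau),\qquad \beta\ne0,\quad 0<\tau<1. \tag{2.2}$$
Throughout, $0\le\delta\le1-\tau$ and $0\le\varepsilon\le1$.

A policy is a Borel map $d:C[0,1]\to\{-1,1\}$, and its value is $E[m(X)+T(X)d(\tilde X)]$. Its *regret*, relative to the optimal policy that sees $X$, is
$$E|T(X)|-E[T(X)d(\tilde X)]=2E\big[|T(X)|\,1_{d(\tilde X)\ne\operatorname{sign}T(X)}\big].$$
Let $R(d;\delta,\varepsilon)$ be the supremum of the regret over all $(\delta,\varepsilon)$-distortions, and let $R^*(\delta,\varepsilon)=\inf_dR(d;\delta,\varepsilon)$. The infimum includes policies that use the true parameters, so lower bounds on $R^*$ also apply to policies estimated from an independent trial of any size. The *unadjusted policy* is $d_0(x)=\operatorname{sign}(\alpha+\beta x(\tau))$.

To tell time from a warped path we use the truncated variation (Łochowski (2008)),
$$F_c(x;I)=\sup\sum_i\big(|x(t_i)-x(t_{i-1})|-c\big)_+,\qquad c>0,$$
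where the supremum is over finite partitions of the interval $I$. It does not depend on the speed at which $x$ is traversed.

Suppose $X$ is fractional Brownian motion with Hurst index $H$. Put $\rho_0=\lim_{\ell\to\infty}\ell^{-1}EF_1(X;[0,\ell])$, which is positive and finite, and
$$k=1+\Big\lfloor\frac1{4-4H}\Big\rfloor,\qquad b_j=j^{H/(1-H)},\qquad w_j=\prod_{1\le i\le k,\ i\ne j}\frac{i^2}{i^2-j^2}.$$
Our *clock* is
$$S_c(x;I)=\frac{c^{1/H-1}}{\rho_0}\sum_{j=1}^k j\,w_j\,F_{cb_j}(x;I). \tag{2.3}$$
For a working model $f_\theta(x)=\alpha'+\beta'x(\tau')$, the *self-registering policy* is
$$d_{\theta,c}(x)=\operatorname{sign}\big(\alpha'+\beta'x(\hat t)\big), \tag{2.4}$$
where $\hat t$ is the first $t$ with $S_c(x;[0,t])=\tau'$, and $\hat t=1$ if there is none.

## 3. Assessing the Cost of Misregistration

We write $C$ for constants that do not depend on $\delta$ or $\varepsilon$, and $\asymp$ for equality up to such constants. The first result concerns warping alone. Assumption (A1) asks for stationary increments and Hölder paths, the path regularity used by McKeague and Qian (2014). Assumption (A2) holds for every nonzero stationary process with a spectral density.

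**Theorem 1.** *Suppose* (A1) *holds.*

(a) *If the paths of $X$ are not almost surely continuously differentiable, there is a Borel map $\Phi$, depending only on the law of $X$, such that with probability one*
$$\Phi(X\circ\gamma,t)=\gamma(t)\quad\text{for all warps }\gamma\text{ and all }t\in[0,1].$$
*Consequently, some policy has $R(d;\delta,0)=0$.*

(b) *If the paths are almost surely continuously differentiable and* (A2) *holds, then $R^*(\delta,0)\asymp\delta^2$, and this order is attained by $d_0$. In particular, no such $\Phi$ exists.*

**Remark 1.** Part (a) recovers all of $X$ on $[0,1-\delta]$, so it is not tied to (2.2). It can be applied to each patient in a trial. Estimated policies and prediction intervals computed from the registered profiles then agree almost surely with those computed from the true profiles on that interval.

We next allow measurement error, under Assumption (A3) that $X$ is fractional Brownian motion. A policy *uses $r$ linear features* if it is a Borel function of $\int x\,d\nu_1,\dots,\int x\,d\nu_r$ for some finite signed measures $\nu_i$ on $[0,1]$. The measures may depend on $\delta$ and $\varepsilon$.

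**Theorem 2.** *Suppose* (A3) *holds. Then $R(d_0;\delta,\varepsilon)\le C(\varepsilon^2+\delta^{2H})$. For each $r$ there is a constant $C_r$ such that every policy using $r$ linear features satisfies*
$$R(d;\delta,\varepsilon)\ge C_r^{-1}(\varepsilon^2+\delta^{2H}).$$

**Remark 2.** This covers area impact policies with any kernel and bandwidth, and the FAME model of James and Silverman (2005) with a fixed number of terms. Averaging may improve the constant, but not the worst-case order.

**Theorem 3.** *Suppose* (A3) *holds. In* (a) *and* (b), *let $0<\varepsilon\le1/64$ and $c=\varepsilon^{2H/(2H+1)}$.*

(a) *For each $1\le p<\infty$ and every $(\delta,\varepsilon)$-distortion,*
$$\Big(E\sup_{0\le t\le1}|S_c(\tilde X;[0,t])-\gamma(t)|^p\Big)^{1/p}\le C_p\,\varepsilon^{1/(2H+1)}.$$

(b) *For every $\theta=(\alpha',\beta',\tau')$ with $0\le\tau'\le1-\delta$, and with $C$ independent of $\theta$,*
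$$R(d_{\theta,c};\delta,\varepsilon)\le C\big\{E[f_\theta(X)-T(X)]^2+\beta'^2\varepsilon^{2H/(2H+1)}\big\}.$$

(c) *For all $0\le\delta\le1-\tau$ and $0\le\varepsilon\le1$,*
$$R^*(\delta,\varepsilon)\asymp\varepsilon^2+\min\big\{\delta^{2H},\varepsilon^{2H/(2H+1)}\big\}.$$

**Remark 3.** Registration improves the order of the regret exactly when $\delta$ is of larger order than $\varepsilon^{1/(2H+1)}$. The proof of (c) also shows that no estimator of $\gamma$ has worst-case error of smaller order than $\min\{\delta,\varepsilon^{1/(2H+1)}\}$. Part (b) allows $\theta$ to be estimated from an independent trial.

**Remark 4.** The clock uses a single truncation level when $H<3/4$. The reason for using more is that slow components of the path act as a local drift, which changes the speed of a one-level clock. The weights in (2.3) cancel the leading even powers of this drift, as in Richardson extrapolation. Higher-order differences serve a similar purpose for quadratic variations (Istas and Lang (1997)), but they require equally spaced times, which a warp destroys.

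## 4. Examples

Consider the Matérn family, with spectral density proportional to $(1+\lambda^2)^{-\nu-1/2}$. Theorem 1 gives $R^*(\delta,0)=0$ for $0<\nu\le1$, and $R^*(\delta,0)\asymp\delta^2$ for $\nu>1$. The Ornstein–Uhlenbeck predictor in the simulations of McKeague and Qian (2014) has $\nu=1/2$, so it can be registered exactly.

Mean square differentiability is not the dividing line. If the spectral density behaves like $|\lambda|^{-3}(\log|\lambda|)^{-2}$ at infinity, the paths are absolutely continuous but have an unbounded derivative. Theorem 1(a) applies to such processes.

For Brownian motion the clock is simply $cF_c$, since $\rho_0=1$ (Łochowski and Miłoś (2013)). The minimax regret is of order $\varepsilon^2+\min\{\delta,\sqrt\varepsilon\}$, against $\varepsilon^2+\delta$ for the best area impact policy. For $3/4\le H<7/8$, the clock is proportional to $2F_c-F_{cb_2}$.

## 5. Discussion

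Without measurement error, the rough Gaussian profiles considered here carry their own time scale. With measurement error roughness has a price, since the exponent $2H/(2H+1)$ decreases as the paths become rougher. The remedy in both cases is a nonlinear function of the profile.

The law of $X$ is assumed known, and the map in Theorem 1 is obtained partly by an existence argument. We do not know whether the Hölder condition there can be weakened to continuity. The lower bounds in Theorems 2 and 3 use warps that move the right endpoint, as when a time scale drifts after a known start. All upper bounds, and both parts of Theorem 1, remain valid if warps must also fix that endpoint. Finally, our errors are bounded but otherwise arbitrary. Independent errors on a grid can be averaged and call for a separate analysis.

## Appendix: Assumptions and Proofs

**Assumptions.**

(A1) $X$ is centered Gaussian with stationary increments. For some $\upsilon\in(0,1]$, its paths are almost surely $\upsilon$-Hölder on bounded intervals.

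(A2) $X$ is stationary, and its spectral measure has uncountable support.

(A3) $X$ is fractional Brownian motion: $X(0)=0$ and $E[X(t)-X(s)]^2=|t-s|^{2H}$, where $0<H<1$.

Dividing by $\beta$, we take $T=T(X)=X(\tau)-\kappa$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$, $\varphi$ for the standard normal density, $\mathrm{TV}$ for total variation, and $\iota(t)=t$. Standard facts about Gaussian measures can be found in Bogachev (1998).

For continuous $x$, the quantity $F_c(x;I)$ is finite and is continuous in $x$ and in the endpoints of $I$. The following properties come directly from its definition.

(F1) $F_c(x\circ\gamma;[0,t])=F_c(x;[0,\gamma(t)])$.

(F2) For adjacent intervals, $0\le F_c(x;I\cup J)-F_c(x;I)-F_c(x;J)\le c$.

(F3) $|F_c(x+y;I)-F_c(x;I)|\le\mathrm{TV}(y;I)$.

(F4) $F_c(x;I)$ is convex in $(c,x)$, even in $x$ and nonincreasing in $c$, and $F_{bc}(bx;I)=bF_c(x;I)$ for $b>0$. If $|e|\le\varepsilon\le c/4$, then $F_c(x+e;I)$ lies between $F_{c+2\varepsilon}(x;I)$ and $F_{c-2\varepsilon}(x;I)$. By convexity in $c$,
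$$|F_c(x+e;I)-F_c(x;I)|\le4\varepsilon c^{-1}F_{c/2}(x;I).$$

(F5) If $x$ has $\upsilon$-Hölder constant $\Lambda$ on $I$, then $F_c(x;I)\le|I|\Lambda^{1/\upsilon}c^{1-1/\upsilon}$. Indeed, an increment exceeding $c$ needs a time span of at least $(c/\Lambda)^{1/\upsilon}$.

By Fernique's theorem, the Hölder constant of $X$ has moments of all orders.

**Proof of Theorem 1(a).** The map we construct depends only on increments, so assume $X(0)=0$. Let $\sigma^2(h)=EX(h)^2$. By the spectral representation, $\sigma^2(h)/h^2$ has a limit $\lambda_2\in[0,\infty]$ as $h\to0$.

*Case 1: $\lambda_2=\infty$.* Let $M(c)=EF_c(X;[0,1])$. Using a uniform partition gives $\liminf_{c\to0}M(c)\ge n\sigma(1/n)\sqrt{2/\pi}$ for every $n$, so $M(c)\to\infty$ as $c\to0$.

Put $p=1/\upsilon$. The function $c^pM(c)$ is continuous and positive, and it tends to zero as $c\to0$ by (F5). Let $c_n$ maximize it over $(0,1/n]$. Then
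$$M(c_n/u)\le u^pM(c_n),\qquad u\ge1.$$

An inequality of Borell (1974) states that if a symmetric convex set $K$ has Gaussian probability $\vartheta>1/2$, then $P(X\notin uK)\le\vartheta\{(1-\vartheta)/\vartheta\}^{(u+1)/2}$ for $u\ge1$. Apply it to
$$K=\{x:F_{c_n/u}(x;[0,1])\le4M(c_n/u)\},$$
which has probability at least $3/4$. By (F4),
$$P\big(F_{c_n}(X;[0,1])>4u^{p+1}M(c_n)\big)\le3^{-u/2}.$$
It follows from (F2) and stationarity of the increments that
$$G_n(s)=F_{c_n}(X;[0,s])/M(c_n)$$
is bounded in $L^2$ for each $s>0$, and that $EG_n(s)\to s$ for rational $s$.

For $\phi\in C_c^\infty(\mathbb R)$, let $\xi=\int X(t)\phi'(t)\,dt$. The function $g(t)=E[\xi X(t)]$ differs by a constant from $-\frac12(\sigma^2*\phi')(t)$, so it is smooth. The Cameron–Martin formula and (F3) give, for rational $s$,
$$E\big[G_n(s)e^{\xi-E\xi^2/2}\big]=\frac{EF_{c_n}(X+g;[0,s])}{M(c_n)}\longrightarrow s.$$
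These variables $\xi$ form a dense subspace of the Gaussian space of $X$, so their exponentials span a dense subspace of $L^2(\sigma(X))$. Hence $G_n(s)\to s$ weakly in $L^2$.

Enumerate the positive rationals. By Mazur's lemma there are finite convex combinations $\sum_n a_{jn}G_n(s)$ that are within $2^{-j}$ of $s$ in $L^2$ at each of the first $j$ rationals. As $j\to\infty$ they converge almost surely to $s$ at every rational, and then at every $s\ge0$ by monotonicity. By (F1), we can take
$$\Phi(x,t)=\limsup_{j\to\infty}\sum_na_{jn}F_{c_n}(x;[0,t])/M(c_n).$$

*Case 2: $\lambda_2<\infty$.* Now $X(t)=\int_0^t\dot X$, where $\dot X$ is a measurable, mean square continuous, stationary Gaussian process. By hypothesis, $\dot X$ has no continuous version.

The alternative of Belyaev (1961) says that a separable version of such a process is almost surely unbounded above and below on every interval. Each $\dot X(s)$ with $s$ rational is an almost sure limit of local averages of $\dot X$. Therefore $\operatorname{ess\,inf}_{[0,h]}\dot X=-\infty$ almost surely, for every $h>0$.

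Write $y_-=\max(-y,0)$. The function
$$N_h(q)=\int_0^h\big(q+\dot X(s)-\dot X(0)\big)_-\,ds,\qquad q\in\mathbb R,$$
is thus continuous and strictly decreasing from $\infty$ to $0$. Choose $h_n\downarrow0$ such that $\|\dot X(s)-\dot X(0)\|_2\le1/n$ for $0\le s\le h_n$.

Fix a rational $v>0$. Let $\theta_n(v)>0$ be a median of $N_{h_n}(v)$, and let $Q_n$ solve $N_{h_n}(Q_n)=\theta_n(v)$. Then $v$ is a median of $Q_n$, and
$$Q_n=\sup_B\frac1{|B|}\Big\{\int_B\big(\dot X(0)-\dot X(s)\big)\,ds-\theta_n(v)\Big\},$$
where $B$ ranges over finite unions of rational subintervals of $[0,h_n]$. This is a supremum of Gaussian variables with variances at most $n^{-2}$. Concentration about the median gives $P(|Q_n-v|>u)\le2e^{-n^2u^2/2}$, so $Q_n\to v$ almost surely.

Note that $N_{h_n}(\dot X(0))=\int_0^{h_n}\dot X_-$. By stationarity and Fubini's theorem, the following holds almost surely, for almost every $s$ and all rational $v>0$. For all large $n$,
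$$\int_s^{s+h_n}\dot X_-\ \begin{cases}>\theta_n(v)&\text{if }\dot X(s)<v,\\<\theta_n(v)&\text{if }\dot X(s)>v.\end{cases} \tag{A.1}$$

It remains to perform this comparison without knowing the time scale. Since $\dot X\ne0$ almost everywhere, $a(s)=\int_0^s|\dot X|$ is strictly increasing. Let $\bar X=X\circ a^{-1}$. For $x=X\circ\gamma$ we have $\mathrm{TV}(x;[0,t])=a(\gamma(t))$, so $x$ determines $\bar X$ on $[0,a(\gamma(1))]$.

Let $s<\gamma(1)$ be a Lebesgue point of $\dot X$ satisfying (A.1), with $\dot X(s)>0$, and put $u=a(s)$. For large $n$, the interval $[u,u+vh_n]$ contains $a([s,s+h_n])$ if $\dot X(s)<v$, and is contained in it if $\dot X(s)>v$. By (A.1), $\dot X(s)$ is the infimum of the rational $v>0$ for which the negative variation of $\bar X$ over $[u,u+vh_n]$ eventually exceeds $\theta_n(v)$.

When $\dot X(s)<0$, apply the same argument to $-X$. The two situations are distinguished by $\bar X'(u)=\operatorname{sign}\dot X(s)$. We have thus computed $w(u)=|\dot X(a^{-1}(u))|$ from $x$ for almost every $u$, by Borel operations. A change of variables gives
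$$\gamma(t)=\int_0^{\mathrm{TV}(x;[0,t])}\frac{du}{w(u)},$$
which defines $\Phi$.

In both cases the exceptional null set does not involve $\gamma$. Since $\gamma(1)\ge\tau$, reading $x$ where $\Phi(x,\cdot)$ reaches $\tau$ gives a policy with zero regret. ∎

**Proof of Theorem 1(b).** We first show that $X$ has full support in $C^1[0,1]$. Suppose a continuous linear functional $\Lambda$ has $\operatorname{Var}\Lambda(X)=0$. Then the entire function $\lambda\mapsto\Lambda(e^{i\lambda\cdot})$ vanishes on the support of the spectral measure, and so vanishes identically by (A2). Hence $\Lambda$ annihilates all polynomials, and $\Lambda=0$.

We use Lemma A.1 below, with $\xi$ the standardized residual from regressing $X(\tau)$ on $X(0)$ and $X(1)$. Then $g\in C^1[0,1]$, $g(0)=g(1)=0$ and $g(\tau)>0$.

The policy $d_0$ can err only if $|T|\le\delta\|X'\|_\infty$. Lemma A.1(a) gives $R(d_0;\delta,0)\le C\delta^2$.

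For the lower bound, let $\mathcal E=\{\min_{[0,1]}x_0'>1\}$, with $x_0$ as in the lemma. This is an open condition on $X\in C^1[0,1]$, and the path $\kappa+2(t-\tau)$ satisfies it. So $P(\mathcal E)>0$.

Let $u$ be a sufficiently small constant multiple of $\delta$. On $\mathcal E\cap\{|T|\le u\}$, the path $X=x_0+Tg/g(\tau)$ has derivative at least $1/2$ on $[0,1]$ and has the same endpoint values as $x_0$. Then $\gamma=X^{-1}\circ x_0$ is a warp, $X\circ\gamma=x_0$, and
$$\|\gamma-\iota\|_\infty\le2u\|g\|_\infty/g(\tau)\le\delta.$$
Use this warp on that event and the identity elsewhere. Lemma A.1(b) gives $R^*(\delta,0)\ge C^{-1}\delta^2$. ∎

**Lemma A.1.** *Let $\xi$ be standard normal and jointly Gaussian with $X$, and suppose $g(t)=E[\xi X(t)]$ has $g(\tau)>0$. Put $X^\circ=X-\xi g$ and $x_0=X-T(X)g/g(\tau)$.*

(a) *If $W\ge0$ is Borel and $z\mapsto W(X+zg)$ is continuous, then*
$$E\big[|T|1_{|T|\le W(X)}\big]\le\frac3{g(\tau)}E\sup_{|z|\le2}W(X+zg)^2.$$

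(b) *Let $\mathcal E\in\sigma(X^\circ)$ have positive probability, and let $0<u\le1$. If a distortion gives $\tilde X=x_0$ on $\mathcal E\cap\{|T|\le u\}$, then every policy has regret at least $C^{-1}u^2$, where $C$ does not depend on $u$.*

**Proof.** The process $X^\circ$ is independent of $\xi$, and $x_0$ is a function of $X^\circ$. Condition on $X^\circ$, so that $T$ is an affine function of $\xi$ with slope $g(\tau)$.

For (a), let $W_j$ be the maximum of $W(X^\circ+zg)$ over $z\in[j,j+1]$, $j\in\mathbb Z$. The event $\xi\in[j,j+1]$ contributes at most $g(\tau)^{-1}W_j^2\max_{[j,j+1]}\varphi$. Moreover,
$$\max_{[j,j+1]}\varphi\le P(\xi\in[j-1,j+2]),$$
and $W_j\le\sup_{|z|\le2}W(X+zg)$ whenever $\xi\in[j-1,j+2]$. Summing over $j$ proves (a).

For (b), on $\mathcal E$ the policy makes the same decision throughout $|T|\le u$, so it is wrong on one half of this range. Its regret is at least $u^2E[1_{\mathcal E}\min_{|v|\le1}p(v|X^\circ)]$, where $p(\cdot|X^\circ)$ is the conditional density of $T$. This expectation is positive. ∎

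**Proof of Theorem 2.** Smooth compactly supported functions that vanish at zero belong to the Cameron–Martin space of fractional Brownian motion. We may therefore choose $\xi$ so that $g(t)=g_0t$ on $[0,2]$, with $g_0>0$. This choice is kept from now on.

For the upper bound, apply Lemma A.1(a) with
$$W(x)=\varepsilon+\sup\{|x(s)-x(\tau)|:s\in[0,2],\ |s-\tau|\le\delta\},$$
and use self-similarity.

Next take $\gamma=\iota$, and let $e=x_0-X$ when $|T|\le\varepsilon\tau$ and $e=0$ otherwise. Then $\|e\|_\infty\le\varepsilon$, and Lemma A.1(b) gives
$$R^*(\delta,\varepsilon)\ge C^{-1}\varepsilon^2. \tag{A.2}$$

It remains to obtain the term $\delta^{2H}$. For $0\le i\le r+1$, put $t_i=\tau\{1-i\delta/(2r+2)\}$ and $\lambda_i=\tau/t_i\in[1,1+\delta]$. Let $\mathcal H$ be the linear span of the variables $\int X\,d\nu_j$, and let $v_i$ be the $L^2$ distance from $X(t_i)$ to $\mathcal H$.

The $r+1$ increments $X(t_{i-1})-X(t_i)$ have covariance matrix $\delta^{2H}$ times a fixed nonsingular matrix. Some linear combination of them, with coefficient vector of unit length, is orthogonal to $\mathcal H$. Its norm is at least $C_r^{-1}\delta^H$ and at most $2\sqrt{r+1}\max_iv_i$. So $v_i\ge C_r^{-1}\delta^H$ for some $i$, after enlarging $C_r$.

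For this $i$, use $\gamma(t)=\lambda_it$ and $e=0$. By self-similarity, the conditional variance of $T$ given the observed features is $\lambda_i^{2H}v_i^2$. Put $\psi(u)=E|\sqrt u\,\xi-\kappa|$. The regret is at least
$$E|T|-E\big|E(T|\text{features})\big|=\psi(\tau^{2H})-\psi(\tau^{2H}-\lambda_i^{2H}v_i^2).$$
The derivative $\psi'(u)=u^{-1/2}\varphi(\kappa/\sqrt u)$ is positive, and is bounded below on $[\tau^{2H}/2,\tau^{2H}]$. The regret is therefore at least a constant multiple of $v_i^2$. ∎

**Proof of Theorem 3(a) and (b).** Put $\Delta=\varepsilon^{1/(2H+1)}$. Then $c^{1/(2H)}=\varepsilon/c=\Delta\le1/4$. By (F1) and (F4),
$$\sup_t|S_c(\tilde X;[0,t])-\gamma(t)|\le D(X),$$
where
$$D(x)=\sup_{0\le s\le2}|S_c(x;[0,s])-s|+C\varepsilon c^{1/H-2}F_{c/2}(x;[0,2]).$$
Splitting $[0,2]$ into intervals of length $c^{1/H}$, and using self-similarity, (F2) and (F3), gives
$$\Big\|\sup_{|z|\le2}F_{c/2}(X+zg;[0,2])\Big\|_p\le Cc^{1-1/H}.$$
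Together with Lemma A.2 below, this shows that $D^*=\sup_{|z|\le2}D(X+zg)$ satisfies $\|D^*\|_p\le C_p\Delta$. This proves (a).

For (b), we have $|\gamma(\hat t)-\tau'|\le D(X)$. This is immediate if the clock reaches $\tau'$. Otherwise it follows from $S_c(\tilde X;[0,1])<\tau'\le\gamma(1)$. So the policy can err only if $|T|\le W(X)$, where
$$W(x)=|f_\theta(x)-T(x)|+|\beta'|\Big\{\varepsilon+\sup_{s\in[0,2],\,|s-\tau'|\le D(x)}|x(s)-x(\tau')|\Big\}.$$

Replacing $X$ by $X+zg$ changes $f_\theta(X)-T(X)$ by $zE[\xi(f_\theta(X)-T(X))]$. For $|z|\le2$, this is at most $2\|f_\theta(X)-T(X)\|_2$ in absolute value. The expression in braces, evaluated at $X+zg$, is at most $\varepsilon+2g_0D^*+\omega(D^*)$, where $\omega(u)=\sup_{|s-\tau'|\le u}|X(s)-X(\tau')|$.

Since $\|\omega(u)\|_4=Cu^H$ and $P(D^*>2^j\Delta)\le C2^{-4j}$,
$$E\omega(D^*)^2\le E\omega(\Delta)^2+\sum_{j\ge0}\|\omega(2^{j+1}\Delta)\|_4^2\,P(D^*>2^j\Delta)^{1/2}\le C\Delta^{2H}.$$
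Also $\varepsilon^2+E(D^*)^2\le C\Delta^{2H}$. Lemma A.1(a) now gives (b). ∎

The next lemma controls the clock uniformly over an added drift. Approximate additivity was used for fractional Brownian motion by Das et al. (2023), and Step 4 is a martingale argument in the spirit of the stochastic sewing lemma of Lê (2020).

**Lemma A.2.** *Under* (A3), *for all finite $p\ge1$ and $K$ there is a constant $C$ such that, for $0<c\le1$,*
$$\Big\|\sup_{0\le s\le2,\ |z|\le K}|S_c(X+z\iota;[0,s])-s|\Big\|_p\le Cc^{1/(2H)}.$$

**Proof.** We may assume that $p$ is large. Put $N=c^{-1/H}$ and $U(x;I)=S_1(x;I)-|I|$. By self-similarity, the claim is that
$$\Big\|\sup_{0\le s\le2N,\ |\mu|\le KN^{H-1}}|U(X+\mu\iota;[0,s])|\Big\|_p\le C\sqrt N. \tag{A.3}$$
By (F2) and (F3), $U$ is additive over adjacent intervals up to a bounded error, and is Lipschitz with respect to total variation.

*Step 1: separating scales.* Let $B$ be Gaussian white noise on $\mathbb R\times(0,\infty)$, and let $\phi\ne0$ be smooth with support in $[0,1]$. After normalizing $\phi$, we can write
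$$X(t)=\iint\ell^{H-1}\{\phi((t-u)/\ell)-\phi(-u/\ell)\}\,B(du,d\ell),$$
as one checks by computing the variance of an increment.

For $L=1,2,4,\dots$, let $X_L$ be the part of this integral with $\ell<L$, and put $Z_L=X-X_L$ and $X_\infty=X$. The processes $X_L$ and $Z_L$ are independent and have stationary increments. The increments of $X_L$ over $I$ involve only the noise with $u\in[\inf I-L,\sup I]$. The process $Z_L$ is smooth, with
$$\sigma_L^2:=\operatorname{Var}Z_L'(t)=\sigma_1^2L^{2H-2},\qquad\|Z_L''(t)\|_p\le CL^{H-2}.$$
Set $\sigma_\infty=0$. Replacing $Z_L$ on an interval $J$ by its tangent at the left endpoint changes it, in total variation, by at most $|J|\int_J|Z_L''|$. This has $L^p$ norm at most $C|J|^2L^{H-2}$. The same bound holds for $Z_L-Z_{L'}$ when $L'>L$.

*Step 2: the speed of the clock under a drift.* Let $G$ be either $F_1$ or $U$. The expectation $EG(X_L+\mu\iota;I)$ is a locally bounded function of $|I|$, additive up to a bounded error. Hence there are functions $r_L$, $L\le\infty$, such that
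$$\big|EG(X_L+\mu\iota;I)-|I|r_L(\mu)\big|\le C. \tag{A.4}$$
They are uniformly Lipschitz by (F3).

Let $\mathcal P_v$ denote convolution with the $N(0,v)$ law, and put $q_0=(2-H)/(2-2H)$. Apply (A.4) and the tangent approximation on an interval of length $\ell=L^{1-H/2}$. For $L<L'\le\infty$, this gives
$$\sup_\mu\big|r_{L'}(\mu)-\mathcal P_{\sigma_L^2-\sigma_{L'}^2}r_L(\mu)\big|\le C(\ell^{-1}+\ell L^{H-2})\le C\sigma_L^{q_0}. \tag{A.5}$$

By the definition of $k$, we can choose a noninteger $q$ with
$$\max\{1,1/(2-2H)\}<q<\min\{2k,q_0\}.$$
Let $[f]_q$ be the Hölder seminorm of order $q-\lfloor q\rfloor$ of the derivative $f^{(\lfloor q\rfloor)}$. Differentiating the Gaussian kernel gives
$$[\mathcal P_vf]_q\le Cv^{-q/2}\sup|f|,\qquad[\mathcal P_vf]_q\le Cv^{(1-q)/2}\operatorname{Lip}(f).$$

Put $\eta_M=r_{2M}-\mathcal P_{\sigma_M^2-\sigma_{2M}^2}r_M$. With $M$ running over powers of two, we have for $2\le L\le\infty$
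$$r_L=\mathcal P_{\sigma_1^2-\sigma_L^2}r_1+\sum_{M<L}\mathcal P_{\sigma_{2M}^2-\sigma_L^2}\eta_M.$$
For finite $L$ this is a telescoping identity, and for $L=\infty$ it follows from (A.5) by taking a limit.

The first term has bounded seminorm. Each term with $M<L/2$ has seminorm at most $C\sigma_M^{q_0-q}$, and these bounds are summable. For finite $L$, the term with $M=L/2$ is uniformly bounded by $C\sigma_L^q$. By Taylor's theorem there are polynomials $\pi_L$ of degree less than $q$ such that
$$|r_L(\mu)-\pi_L(\mu)|\le C(|\mu|^q+\sigma_L^q),\qquad2\le L\le\infty. \tag{A.6}$$

Write $\rho$ for $r_\infty$ in the case $G=F_1$. It is even, and $\rho(0)=\rho_0>0$ by (F2). By (A.6), it agrees up to $O(|\mu|^q)$ with a polynomial in $\mu^2$ of degree at most $k-1$. By self-similarity, the corresponding rate for $F_b$ is $b^{1-1/H}\rho(b^{1/H-1}\mu)$. Since $b_j^{1/H-1}=j$, in the case $G=U$ we obtain
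$$r_\infty(\mu)=\rho_0^{-1}\sum_{j=1}^kw_j\rho(j\mu)-1=O(|\mu|^q).$$
The last equality holds because the $w_j$ are the Lagrange weights for evaluating a polynomial at $0$ from its values at $1^2,\dots,k^2$.

From now on $G=U$. The last display, (A.5) and (A.6) give $|\mathcal P_{\sigma_L^2}\pi_L(\mu)|\le C\sigma_L^q$ for $|\mu|\le\sigma_L$. The operator $\mathcal P_1$ is invertible on the finite-dimensional space of polynomials of degree less than $q$. Hence the coefficients of $z\mapsto\pi_L(\sigma_Lz)$ are $O(\sigma_L^q)$, and (A.6) yields
$$|r_L(\mu)|\le C(|\mu|^q+\sigma_L^q),\qquad L\ge2. \tag{A.7}$$

*Step 3: conditional means.* For $L\ge2$, let $\mathcal G_L$ be generated by the noise with $\ell\ge L$. Let $\mathcal G_1$ be generated by all of the noise. Put $a=1-q(1-H)$, so that $H/2<a<1/2$. We claim that, for $|I|=L\le2N$ and $|\mu|\le KN^{H-1}$,
$$\big\|E[U(X+\mu\iota;I)\,|\,\mathcal G_L]\big\|_p\le CL^a. \tag{A.8}$$

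For $L=1$ this follows from (F3) and (F5). For $L\ge2$, divide $I$ into $\lceil L^{H/2}\rceil$ equal pieces $J$, with left endpoints $u_J$. Approximate additivity, the tangent approximation and (A.4) show that the conditional expectation is
$$\sum_J|J|\,r_L\big(\mu+Z_L'(u_J)\big),$$
up to an error with $L^p$ norm $O(L^{H/2})$. Since $|\mu|\le C\sigma_L$, (A.7) bounds the norm of this sum by $CL\sigma_L^q\le CL^a$. This proves (A.8).

*Step 4: summing over scales.* Choose $\eta>0$ with $a+\eta<1/2$. For $|\mu|,|\mu'|\le KN^{H-1}$, let $\Xi(I)$ denote either $U(X+\mu\iota;I)$ or
$$|\mu-\mu'|^{-\eta}\{U(X+\mu\iota;I)-U(X+\mu'\iota;I)\}.$$
The difference in braces is at most $C|\mu-\mu'||I|$ in absolute value, by (F3). Interpolating between this and the earlier bounds gives two estimates. The error in additivity of $\Xi$, on splitting an interval of length $|I|\ge1$, is at most $C|I|^\eta$. Also, (A.8) holds for $\Xi$ with exponent $a+\eta$.

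Let $I_0$ have length $n\le2N$, a power of two. For a dyadic subinterval $I$ with halves $I^\pm$, put $\partial\Xi(I)=\Xi(I)-\Xi(I^-)-\Xi(I^+)$. With $\mathcal D_L=E[\cdot|\mathcal G_L]-E[\cdot|\mathcal G_{2L}]$,
$$\Xi(I_0)=E[\Xi(I_0)|\mathcal G_n]+\sum_{L<n}\Big\{\sum_{|I|=L}\mathcal D_L\Xi(I)+\sum_{|I|>L}\mathcal D_L\partial\Xi(I)\Big\}.$$
The first term has norm at most $Cn^{a+\eta}$, and each term indexed by $I$ has norm at most $C|I|^{a+\eta}$.

Fix $L$ and a length $|I|=\ell\ge L$. Given $\mathcal G_{2L}$, the corresponding terms are centered, and each depends only on the noise with $u\in[\inf I-2L,\sup I]$. They therefore split into three conditionally independent families. The conditional Marcinkiewicz–Zygmund inequality and Minkowski's inequality bound the norm of their sum by $C(n/\ell)^{1/2}\ell^{a+\eta}$.

Summing over dyadic $\ell\ge L\ge1$ gives $\|\Xi(I_0)\|_p\le C\sqrt n$. By binary expansion, the same bound holds for every integer length $n\le2N$.

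*Step 5: the supremum.* Let $n=\lfloor2N\rfloor$. For $s\in\{0,1/n,\dots,1\}$ and $|z|\le K$, define
$$\zeta(s,z)=N^{-1/2}U(X+zN^{H-1}\iota;[0,ns]),$$
and interpolate linearly in $s$. Then $\zeta(0,z)=0$, and Step 4 gives
$$\|\zeta(s,z)-\zeta(s',z')\|_p\le C\big(|s-s'|^{1/2}+|z-z'|^\eta\big).$$
For $p>2/\eta$, Kolmogorov's continuity theorem yields $\|\sup|\zeta|\|_p\le C$. This is (A.3) for integer times. Passing to all times adds at most $C\{1+\max_{0\le i\le2N}F_1(X;[i,i+1])\}$, whose norm is $O(N^{1/p})$. ∎

**Proof of Theorem 3(c).** For $0<\varepsilon\le1/64$, the upper bound follows from Theorem 2 and part (b) with the true parameters. For $\varepsilon=0$ it follows from Theorem 1(a), and for $\varepsilon>1/64$ it is trivial.

In view of (A.2), it remains to assume $\delta,\varepsilon>0$ and prove that $R^*\ge C^{-1}\Delta^{2H}$, where now
$$\Delta=a_0\min\{\delta,\varepsilon^{1/(2H+1)}\}$$
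and $a_0$ is a small constant. Put $\lambda=1+\Delta$ and $s=\lambda^H$. Choose the integer $J\ge0$ with $2^{-J}\le\varepsilon^{2/(2H+1)}<2^{1-J}$. Then
$$\Delta^22^J\le2a_0^2,\qquad\Delta2^{-JH}\le a_0\varepsilon. \tag{A.9}$$

We use the wavelet representation of Meyer, Sellan and Taqqu (1999). There is a Schwartz function $\Psi$ such that, with
$$f_i(t)=2^{-jH}\{\Psi(2^jt-l)-\Psi(-l)\},\qquad i=(j,l)\in\mathbb Z^2,$$
and independent standard normal variables $\xi_i$, the series $\sum_i\xi_if_i$ converges almost surely, uniformly on compact sets, to fractional Brownian motion.

Put $A_j=\min\{2^{-jH},2^{j(1-H)}\}$. On $[0,1]$, the decay of $\Psi$ and $\Psi'$ gives $\sum_l|f_{jl}|\le CA_j$, and $|f_{jl}|\le CA_j|l|^{-4}$ when $|l|\ge2^{j+1}$. Fix an index $i_0$ with $f_{i_0}(\tau)\ne0$. Set $K_{i_0}=0$, and for all other indices set
$$K_{jl}=(j-J)_++\Big(-j-\frac J{1-H}\Big)_++\big(|l|-2^{j+1}-2^{J/2}\big)_+.$$
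The three summands contribute $O(2^{-JH})$, $O(2^{-J})$ and $O(2^{-J})$, respectively, to $\sum_iK_i|f_i|$, which converges uniformly. For each $j$, the sum over $l$ of $\exp\{-(|l|-2^{j+1}-2^{J/2})_+\}$ is $O(2^j+2^{J/2})$. Hence
$$\Big\|\sum_iK_i|f_i|\Big\|_\infty\le C2^{-JH},\qquad\sum_ie^{-K_i}\le C2^J. \tag{A.10}$$

We compare two scenarios. In both of them the record has the form $\tilde X=\sum_i\zeta_if_i$.

In scenario 0 there is no distortion, and $\zeta_i=\xi_i$.

In scenario 1, let $X(t)=s\sum_i\xi_if_i(t/\lambda)$, which is again fractional Brownian motion. Let $\bar\xi_i$ be the point of $[-K_i,K_i]$ nearest to $\xi_i$, and take
$$\gamma(t)=\lambda t,\qquad e=-(s-1)\sum_i\bar\xi_if_i.$$
By (A.9) and (A.10), $\|e\|_\infty\le C\Delta2^{-JH}\le\varepsilon$ when $a_0$ is small. So this is a $(\delta,\varepsilon)$-distortion, and $\zeta_i=s\xi_i-(s-1)\bar\xi_i$.

Let $Q_0$ and $Q_1$ be the two product laws of $(\zeta_i)$, and put $u=1-1/s\le\Delta$. Under $Q_1$, the density of $\zeta_i$ is even. It equals $\varphi(z)$ on $[0,K_i]$ and $(1-u)\varphi(z-u(z-K_i))$ for $z>K_i$. Since $\int_K^\infty z(z-K)\varphi(z)\,dz=\int_K^\infty\varphi$, coordinate $i$ contributes
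$$2\{-\log(1-u)-u\}\int_{K_i}^\infty\varphi+u^2\int_{K_i}^\infty(z-K_i)^2\varphi(z)\,dz\le C\Delta^2e^{-K_i}$$
to the Kullback–Leibler divergence $\mathrm{KL}(Q_0\|Q_1)$. By (A.9) and (A.10), the total divergence is at most $Ca_0^2$. By Pinsker's inequality, the total variation distance is at most $0.05$ when $a_0$ is small. As $\gamma(1)$ differs by $\Delta$ between the scenarios, this proves the assertion about $\gamma$ in Remark 3.

To bound the regret, put $Z=\sum_{i\ne i_0}\zeta_if_i$ and $h=(\tau-\tau/\lambda)^H\asymp\Delta^H$. Under $Q_0$, the increment $Z(\tau)-Z(\tau/\lambda)$ is centered normal with variance $h^2-O(\Delta^2)$, and $\operatorname{Var}Z(\tau)\le1$. Since $\Delta=o(h)$, the event
$$\mathcal E=\{Z(\tau)-Z(\tau/\lambda)\ge h,\ |Z(\tau)|\le3\}$$
has $Q_0$-probability at least $0.1$ when $a_0$ is small. It therefore has mass at least $0.05$ under the minimum of the two laws of $(\zeta_i)_{i\ne i_0}$.

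On $\mathcal E$, the condition $\tilde X(\tau)-\kappa\in[h/4,h/2]$ confines $\zeta_{i_0}$ to an interval of length $h/(4|f_{i_0}(\tau)|)$ inside a fixed bounded set. Both densities of $\zeta_{i_0}$ are bounded below on that set. So the intersection of $\mathcal E$ with this condition has mass at least $C^{-1}h$ under $Q_0\wedge Q_1$.

On this intersection, scenario 0 has $T\ge h/4$. In scenario 1,
$$T=\tilde X(\tau/\lambda)-e(\tau/\lambda)-\kappa\le h/2-h+O(\Delta)\le-h/4.$$
A policy sees only $\tilde X$, so it is wrong there in one of the two scenarios. The sum of its two regrets is at least $C^{-1}h^2\asymp\Delta^{2H}$, as required. ∎
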